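# A MATRIX-BY-MATRIX COMPARISON OF RANDOMLY STARTED SINGLE VECTOR AND BLOCK ARNOLDI METHODS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unrestarted Arnoldi method is compared with block Krylov methods on one and the same real matrix, in exact arithmetic and with Gaussian starting vectors. The eigenvalues are first assumed distinct, and $\Gamma$ bounds the order of the matrix, the eigenvalue condition numbers, and the distances between eigenvalues together with their reciprocals. Suppose that $q$ steps with block size $b$ approximate an invariant subspace to a tolerance $\epsilon$ with probability $1/2$, and that $\tau=10^6b\|\Pi\|\epsilon<1$, where $\Pi$ is the spectral projector. We prove that the Krylov space of one vector then approximates this subspace to accuracy $\eta$ after $O(bq\lceil\log(\Gamma/\eta)/\log(1/\tau)\rceil)$ steps. This bound is sharp up to an absolute constant. Neither symmetry nor any particular location of the spectrum is assumed. The comparison extends to multiple and defective eigenvalues when each matrix–vector product carries a small Gaussian error. Against arbitrary transpose-free algorithms applied in a random orthonormal basis, the loss is at most quadratic, apart from the same logarithmic factor. An algorithm for a class of normal matrices shows that the exponent two cannot be lowered.

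**Key words.** Arnoldi method, block Krylov methods, multiple eigenvalues, deflation, matrix–vector complexity

**AMS subject classifications.** 65F15, 65Y20, 68W20

## 1. Introduction.

The Arnoldi method approximates an invariant subspace of a large $n\times n$ matrix $A$ from the Krylov space of one vector. Its block version starts from $b$ vectors and spends $b$ matrix–vector products on each step. The usual reason to accept this expense is a multiple or clustered eigenvalue, since in exact arithmetic one vector reaches only one direction in each eigenspace.

Lehoucq and Sorensen [11] introduced locking and purging for the implicitly restarted Arnoldi iteration and argued that blocks are then unnecessary. They closed with an empirical observation: given a factorization as large as that of a block method, and a sufficiently small tolerance, the single vector iteration also finds multiple and clustered eigenvalues. They did not compare the two methods directly. Later analyses treat symmetric matrices and show that one vector attains the known *upper bounds* for block methods [4, 12]. Such results leave open whether a block method can do far better than its bounds on a particular matrix. For nonnormal matrices, where convergence bounds are often pessimistic, this is the main question.

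This paper compares the actual convergence of the two Krylov spaces on a given matrix. The matrix is real and the starting vectors are Gaussian. Suppose that a block Krylov space of dimension $bq$ approximates a *wanted* invariant subspace to within $\epsilon$. Let the eigenvalues be distinct, with conditioning measured by the number $\Gamma$ of Definition 2.1. We show the following.

- One vector reaches the accuracy $\Gamma^{36b}\epsilon$ with a space of dimension $b(q+1)+2$, which is essentially the same size (Theorem 5.1).
- If $\epsilon$ is below a threshold that depends only on $b$ and the spectral projector, one vector reaches any prescribed accuracy with dimension $12Lbq$. The factor $L$ is a ratio of logarithms and cannot be removed (Theorems 5.2 and 5.4).
- If the products carry Gaussian errors that are small compared with $\epsilon$, the second conclusion holds down to the level of those errors, whatever the Jordan structure of the matrix (Theorem 5.3).

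These results concern the distance from the wanted subspace to an unrestarted Krylov space. Restarting of the single vector method, stopping criteria, and the extraction of Ritz vectors [8] are not analyzed. The constants are large and have not been optimized.

Definitions are collected in §2. In §3 a form of purging turns a convergent block iteration into a scalar polynomial filter. In §4 a modest block approximation is refined into a very accurate one. The comparison theorems are proved in §5. Algorithms that are not block Krylov methods are examined in §6, and earlier work is discussed in §7.

The Euclidean and Frobenius norms are $\|\cdot\|$ and $\|\cdot\|_F$, and $e_1$ is the first coordinate vector. A *Gaussian* vector or matrix has independent real standard normal entries. Throughout, $v\in\mathbf R^n$ is Gaussian.

## 2. Krylov spaces and polynomial filters.

For $G\in\mathbf R^{n\times b}$, let $\mathcal K_q(A,G)$ be the span of the columns of $G,AG,\dots,A^{q-1}G$. It contains the iterates of every block method that only takes linear combinations and multiplies by $A$ fewer than $q$ times in succession. This includes restarted block Arnoldi and polynomially accelerated subspace iteration. As in [2], accuracy is measured by the containment gap
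$$\operatorname{gap}(\mathcal X,\mathcal K)=\max\{\operatorname{dist}(\xi,\mathcal K):\ \xi\in\mathcal X,\ \|\xi\|=1\}.$$

Let $A\in\mathbf R^{n\times n}$ have distinct eigenvalues $\lambda_i$, unit right eigenvectors $x_i$, and left eigenvectors $y_i$ with $y_i^*x_i=1$. Then $\|y_i\|\ge1$ is the condition number of $\lambda_i$. Write $\bar\imath$ for the index of $\bar\lambda_i$, and choose $x_{\bar\imath}=\bar x_i$. The real unit vector $w_i=\operatorname{Re}x_i/\|\operatorname{Re}x_i\|$ satisfies
$$y_i^*w_i\ge\tfrac12,\qquad y_l^*w_i=0\quad(l\ne i,\bar\imath).\tag{2.1}$$

**Definition 2.1.** *The matrix $A$ is $\Gamma$-regular if $\Gamma\ge\max(n,1000)$, if $\|y_i\|\le\Gamma$ for all $i$, and if $\Gamma^{-1}\le|\lambda_i-\lambda_l|\le\Gamma$ for all $i\ne l$.*

For a vector polynomial $p(t)=\sum_jc_jt^j$ with $c_j\in\mathbf C^b$, put $p\circ G=\sum_jA^jGc_j$. The real $p$ of degree less than $q$ give $\mathcal K_q(A,G)$, and the complex ones give its complex span. Moreover,
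$$y_l^*(p\circ G)=(y_l^*G)\,p(\lambda_l).$$
When a real polynomial is selected by strict inequalities, we take the first suitable one with rational coefficients before normalizing it. Such selections are measurable.

Three elementary estimates will be used. Let $f$ be Gaussian, $a$ a complex unit vector, and $\alpha\in\mathbf C$. One of $\operatorname{Re}a$ and $\operatorname{Im}a$ has norm at least $2^{-1/2}$, so
$$\Pr\{|a^Tf-\alpha|\le t\}\le2t.\tag{2.2}$$
Next let $C$ be a complex matrix with $b$ orthonormal columns, and let $F$ be Gaussian of the same shape. By (2.2), each column of $C^*F$ lies within $t$ of the span of the others with probability at most $2t$. The reciprocals of these distances are the row norms of $(C^*F)^{-1}$. Hence
$$\Pr\{\sigma_{\min}(C^*F)\le t/\sqrt b\}\le2bt.\tag{2.3}$$
Finally, for $\beta\ge n$, Markov's inequality and (2.2) show that
$$\|v\|\le\beta,\qquad\min_i|y_i^*v|\ge\beta^{-2}\tag{2.4}$$
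with probability at least $1-3/\beta$.

**Lemma 2.2.** *Let $A$ be $\Gamma$-regular, with a real invariant subspace $\mathcal X$. Suppose that for each eigenvalue $\lambda_i$ belonging to $\mathcal X$ there is a polynomial $\phi_i$ of degree less than $m$ with $\phi_i(\lambda_i)=1$ and $|\phi_i(\lambda_l)|\le\theta$ for $l\ne i$. Then $\operatorname{gap}(\mathcal X,\mathcal K_m(A,v))\le\Gamma^7\theta$ with probability at least $0.99$.*

*Proof.* Assume (2.4) with $\beta=\Gamma$. Expansion in eigenvectors gives
$$\|\phi_i(A)v/(y_i^*v)-x_i\|\le n\Gamma^4\theta\le\Gamma^5\theta.$$
A unit vector $\xi\in\mathcal X$ is a combination of these $x_i$ with coefficients $y_i^*\xi$, whose moduli sum to at most $\Gamma^2$. Form the same combination of the approximations and take its real part. □

## 3. Purging and the determinant filter.

A block method is not limited to one polynomial. It may also cancel the components of different starting vectors against one another. A vector polynomial can therefore be enormous at an eigenvalue while contributing nothing along the eigenvector. We show that this happens only for eigenvectors that have essentially converged. These can be purged exactly, and a determinant then supplies a scalar filter.

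Label the eigenvalue of interest $\lambda_1$, and let $J=\{l:\lambda_l\ne\lambda_1,\bar\lambda_1\}$.

**Lemma 3.1.** *Let $A$ be $\Gamma$-regular. Suppose that, with probability at least $1/40$ over a Gaussian $G\in\mathbf R^{n\times b}$, the complex span of $\mathcal K_q(A,G)$ contains a vector $z$ with*
$$y_1^*z=1,\qquad\Big(\sum_{l\in J}|y_l^*z|^2\Big)^{1/2}\le\epsilon.\tag{3.1}$$
*Then for each integer $B\ge b$ there is a polynomial $\phi$ of degree at most $B(q+1)+1$ such that*
$$\phi(\lambda_1)=1,\qquad|\phi(\lambda_l)|\le\Gamma^{27B}\epsilon^{B-b+1}\quad(l\ne1).$$

*Proof.* If $B(q+1)+1\ge n-1$, a Lagrange polynomial suffices. We may therefore assume $B\le n\le\Gamma$.

Let $G\in\mathbf R^{n\times B}$ and $F\in\mathbf R^{B\times b}$ be independent and Gaussian. Put $g_l^T=y_l^*G$, and for a polynomial $p$ with $B$ components write
$$p[l]=g_l^Tp(\lambda_l),\qquad|p|_I=\Big(\sum_{l\in I}|p[l]|^2\Big)^{1/2}.$$
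By Markov's inequality,
$$\sum_l\|g_l\|^2\le\Gamma^6,\qquad\|F\|_F\le\Gamma^2,\tag{3.2}$$
except with probability $2\Gamma^{-2}$.

*Step 1: converged indices.* Call $i\in J$ *active* if
$$\|p(\lambda_i)\|\le\Gamma^7|p|_{J\setminus\{i,\bar\imath\}}\quad\text{for every real }p\text{ of degree less than }q.\tag{3.3}$$
Conjugating the coefficients of $p$ does not change $|p|_J$. For active $i$ and complex $p$ of degree less than $q$, it follows that
$$\|p(\lambda_i)\|\le2\Gamma^7|p|_J.\tag{3.4}$$
Let $S$ be the set of the other indices in $J$. For each $i\in S$ choose a real $p_i$ of degree less than $q$ with
$$\|p_i(\lambda_i)\|=1,\qquad|p_i|_{J\setminus\{i,\bar\imath\}}<\Gamma^{-7}.\tag{3.5}$$

Write $G=G'+w_if^T$, where $f=G^Tw_i$ is Gaussian and independent of $G'$. By (2.1), both the event $i\in S$ and the polynomial $p_i$ depend only on $G'$. Since
$$p_i[i]=y_i^*G'p_i(\lambda_i)+(y_i^*w_i)\,f^Tp_i(\lambda_i),$$
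(2.1), (2.2), and a union bound give
$$|p_i[i]|\ge\Gamma^{-2}\quad\text{for all }i\in S,\tag{3.6}$$
except with probability $4/\Gamma$.

*Step 2: many good directions.* For $c\in\mathbf C^B$ define
$$\rho(c)=\min\{|p|_J:\ \deg p<q,\ p(\lambda_1)=c\}.$$
The function $\rho^2$ is a positive semidefinite Hermitian form that depends only on $G$. Let $c_1,\dots,c_B$ be orthonormal eigenvectors of this form, ordered so that $\rho_j=\rho(c_j)$ is nonincreasing. Put $C=[c_1\ \cdots\ c_b]$. By (2.3),
$$\sigma_{\min}(C^*F)\ge\Gamma^{-3},\tag{3.7}$$
except with probability $2/\Gamma$.

The matrix $GF(F^TF)^{-1/2}$ is Gaussian and has the same range as $GF$. Thus (3.1) holds for the block $GF$ with probability at least $1/40$. Since $2\Gamma^{-2}+6/\Gamma<1/40$, we can fix $G$ and $F$ for which this event, (3.2), (3.6), and (3.7) all occur.

There is then a polynomial $p$ of degree less than $q$ with $p(\lambda_1)=Fa$ for some $a$, with $p[1]=1$, and with $|p|_J\le\epsilon$. From $g_1^TFa=1$ and (3.2) we get $\|a\|\ge\Gamma^{-5}$. Consequently
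$$\epsilon\ge\rho(Fa)\ge\rho_b\|C^*Fa\|\ge\Gamma^{-8}\rho_b.$$
Constant polynomials show that $\rho_1\le\Gamma^3$. Hence
$$\rho_1\rho_2\cdots\rho_B\le\Gamma^{8B}\epsilon^{B-b+1}.\tag{3.8}$$

*Step 3: purging.* For $i\in S$, let $r_i(t)=t-\lambda_1$ if $\lambda_i$ is real, and $r_i(t)=(t-\lambda_1)(t-\bar\lambda_i)$ otherwise. Define
$$\ell_i(t)=\frac{r_i(t)}{r_i(\lambda_i)\,p_i[i]}\;p_i(t).$$
The scalar factor has modulus at most $\Gamma^6$ at every eigenvalue. We have $\ell_i(\lambda_1)=0$ and $\ell_i[i]=1$, and $\ell_i[\bar\imath]=0$ if $\bar\imath\ne i$. By (3.5), $|\ell_i|_{J\setminus\{i\}}\le1/\Gamma$. The matrix $(\ell_i[l])_{l,i\in S}$ therefore differs from the identity by at most $\sqrt n/\Gamma\le1/2$ in norm. Also $|p_i|_J\le2\Gamma^3$ by (3.2) and (3.5), so (3.3) gives
$$\|\ell_i(\lambda_l)\|\le2\Gamma^{16}\quad\text{for active }l.\tag{3.9}$$

Let $p^{(j)}$ attain the minimum $\rho(c_j)$. There are coefficients $\alpha_i$, with $\sum_i|\alpha_i|\le2\sqrt n\,\rho_j$, such that
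$$P_j=p^{(j)}-\sum_{i\in S}\alpha_i\ell_i$$
satisfies $P_j[l]=0$ for all $l\in S$. Its degree is at most $q+1$, and $P_j(\lambda_1)=c_j$. For active $l$, (3.4) and (3.9) give
$$\|P_j(\lambda_l)\|\le(2\Gamma^7+4\sqrt n\,\Gamma^{16})\rho_j\le\Gamma^{17}\rho_j.\tag{3.10}$$

*Step 4: the determinant.* Let $\psi(t)=\det[P_1(t)\ \cdots\ P_B(t)]$. Its degree is at most $B(q+1)$, and $|\psi(\lambda_1)|=1$. For $l\in S$, the row $g_l^T$ is nonzero by (3.6) and annihilates every $P_j(\lambda_l)$. Hence $\psi(\lambda_l)=0$. For active $l$, Hadamard's inequality, (3.8), and (3.10) give
$$|\psi(\lambda_l)|\le\Gamma^{25B}\epsilon^{B-b+1}.$$
If $\lambda_1$ is real, take $\phi=\psi/\psi(\lambda_1)$. Otherwise multiply this polynomial by $(t-\bar\lambda_1)/(\lambda_1-\bar\lambda_1)$, whose modulus on the spectrum is at most $\Gamma^2$. □

## 4. Refining a block approximation.

Lemma 3.1 is informative only when $\epsilon$ is below a negative power of $\Gamma$. For a tight cluster, that is far smaller than any tolerance a block method would be asked to meet. The next result closes this distance. With three times as many starting vectors, a moderate accuracy can be raised to the power $L$ at $L$ times the depth.

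Repeating the block iteration does not prove this, because its output is no longer Gaussian. We instead feed the error back into the starting blocks in a way that preserves their distribution exactly.

Let $\mathcal E=\operatorname{span}\{\operatorname{Re}x_1,\operatorname{Im}x_1\}\subset\mathbf R^n$.

**Lemma 4.1.** *Let $\xi\in\mathbf R^n$ satisfy $|y_1^*\xi|=\|y_1\|$, and let $0<\epsilon\le1/2$. Suppose that $\operatorname{dist}(\xi,\mathcal K_q(A,G))<\epsilon$ with probability at least $1/2$ over a Gaussian $G\in\mathbf R^{n\times b}$. Let $L\ge1$ be an integer, and let $\widehat G\in\mathbf R^{n\times3b}$ be Gaussian. With probability at least $1/40$, the space $\mathcal K_{Lq}(A,\widehat G)$ contains a vector $a+d$ with*
$$a\in\mathcal E,\qquad y_1^*a\ne0,\qquad\|d\|\le2\,(1.5\cdot10^5\,b\epsilon)^L\,|y_1^*a|.$$

*Proof. Step 1: good blocks.* Let $\Omega$ be the open set of blocks $G$ for which some real $p$ of degree less than $q$ satisfies
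$$\|p\circ G-\xi\|<\epsilon,\qquad|e_1^Tp(\lambda_1)|>\frac1{5000\,b}.\tag{4.1}$$
For $G\in\Omega$, select one such polynomial $p_G$.

We claim that $\Pr(\Omega)\ge0.4$. With probability at least $0.96$ we have $\|y_1^*G\|\le5\sqrt b\,\|y_1\|$. The first inequality in (4.1) implies $|y_1^*Gp(\lambda_1)|>\|y_1\|/2$. So with probability at least $0.46$, that inequality holds for some $p$ with $\|p(\lambda_1)\|>1/(10\sqrt b)$.

Now replace $(G,p)$ by $(GQ,Q^Tp)$, where $Q$ is an independent Haar distributed orthogonal matrix. This changes neither the law of $G$ nor the vector $p\circ G$. The column $Qe_1$ has the law of $f/\|f\|$ with $f$ Gaussian. By (2.2) and Markov's inequality, $|e_1^TQ^Tp(\lambda_1)|\ge\|p(\lambda_1)\|/(500\sqrt b)$ with probability at least $0.94$. The claim follows, since $0.46\cdot0.94>0.4$.

Let $\nu$ be the Gaussian law conditioned on $\Omega$. Write $\widehat G=[G_0\ G_1\ G_2]$, and condition on the event that all three blocks lie in $\Omega$. This event has probability at least $0.064$. Put $z_0=p_{G_0}\circ G_0$.

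*Step 2: an auxiliary iteration.* We maintain vectors $z=a+d$ with $a\in\mathcal E$ and $d\ne0$. We also maintain two pairs of blocks $(Z_j,H_j)$, $j=1,2$, with
$$Z_j-H_j=o_je_1^T,\qquad o_j\in\mathcal E.$$
Initially $z=0$, $a=w_1$, $d=-w_1$, $Z_j=H_j=G_j$, and $o_j=0$. The steps use the two pairs alternately. With the subscript $j$ omitted, a step consists of three operations.

1. Resample $H$ from the conditional law of $\nu$ on the line $H+\mathbf R\,de_1^T$. Write the new block as $H+\alpha\,de_1^T/\|d\|$.
2. Update $Z\leftarrow Z+\alpha\,ze_1^T/\|d\|$ and $o\leftarrow o+\alpha\,a/\|d\|$.
3. With $p=p_H$ for the new $H$, and $\pi=e_1^Tp$, set
$$z\leftarrow p\circ Z-z_0,\qquad a\leftarrow\pi(A)o,\qquad d\leftarrow p\circ H-z_0.$$

If this produces $d=0$, replace $(a,d)$ by $(a\mp\epsilon w_1,\pm\epsilon w_1)$, with a sign for which $|y_1^*a|$ does not decrease.

The stated relations are preserved. After each step, (4.1) gives $\|d\|\le2\epsilon$. By induction, after step $k$ the vector $z$ and the columns of $Z_1,Z_2$ lie in $\mathcal K_{kq}(A,\widehat G)$.

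At the first step the direction of the resampling line is deterministic. At each later step it is a function of $G_0$ and of the block $H_j$ that is *not* being resampled. Resampling from a conditional law preserves that law. It follows by induction that $G_0,H_1,H_2$ are independent, each with law $\nu$, after every step.

*Step 3: growth.* Put $\sigma=|y_1^*a|/\|d\|$. Initially $\sigma\ge1/2$. Define $\alpha_0=-\|d\|\,y_1^*o/y_1^*a$, using the values before a step. After the step,
$$|y_1^*a|=|\pi(\lambda_1)|\,\sigma_{\rm old}\,|\alpha-\alpha_0|,$$
and therefore
$$\sigma_{\rm new}\ge\frac{|\alpha-\alpha_0|}{10^4\,b\epsilon}\,\sigma_{\rm old}.\tag{4.2}$$

Let $\omega$ be the one-dimensional standard Gaussian measure of the part of the resampling line that lies in $\Omega$. Given the entire past, $\alpha$ has a density bounded by $1/(\sqrt{2\pi}\,\omega)$. In particular, $\sigma$ remains positive almost surely.

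The block being resampled has law $\nu$ and is independent of the direction. For a fixed direction, the law of the line under $\nu$ has density $\omega/\Pr(\Omega)$ relative to its law under the Gaussian measure. Hence $\mathbf E(1/\omega)\le1/\Pr(\Omega)\le2.5$, and
$$\Pr\{|\alpha-\alpha_0|\le t\}\le5t/\sqrt{2\pi}\le2t.$$
The positive part of $-\log(2|\alpha-\alpha_0|)$ thus has expectation at most one. Apply Markov's inequality to the sum of these positive parts over $L$ steps. With probability at least $1/2$, the product of the $L$ factors $|\alpha-\alpha_0|$ is at least $(2e^2)^{-L}\ge15^{-L}$. Then (4.2) gives
$$\sigma\ge\tfrac12(1.5\cdot10^5\,b\epsilon)^{-L}.$$
Removing the conditioning leaves a probability of at least $0.032>1/40$. □

The auxiliary iteration uses $\xi$ and $x_1$. It serves only to prove that the Krylov space contains a certain vector, and it is never executed.

## 5. Comparing the two methods.

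In this section $G\in\mathbf R^{n\times b}$ is Gaussian, and $\mathcal X$ is a real invariant subspace of $A$ with spectral projector $\Pi$. Convergence of the block method is expressed by
$$\Pr\{\operatorname{gap}(\mathcal X,\mathcal K_q(A,G))<\epsilon\}\ge\tfrac12.\tag{5.1}$$

### 5.1. Distinct eigenvalues.

We begin with factorizations of comparable size.

**Theorem 5.1.** *Let $A$ be $\Gamma$-regular and let (5.1) hold. For every integer $B\ge b$, with probability at least $0.99$,*
$$\operatorname{gap}\big(\mathcal X,\mathcal K_{B(q+1)+2}(A,v)\big)\le\Gamma^{36B}\epsilon^{B-b+1}.$$

*Proof.* The bound exceeds one if $\epsilon>1/(2\Gamma)$, so assume otherwise. Label any wanted eigenvalue $\lambda_1$. On the event in (5.1), the complex span of the block Krylov space contains $z=x_1+d$ with $\|d\|<\epsilon$. Then $|y_1^*z|\ge1/2$. After scaling, $z$ satisfies (3.1) with right side $2\sqrt n\,\Gamma\epsilon\le\Gamma^2\epsilon$. Apply Lemmas 3.1 and 2.2. □

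For $B=b$, the single vector space has two more basis vectors than a $q$-step block Arnoldi factorization with its residual block. This is a precise form, for unrestarted Krylov spaces, of the observation in [11]. For $B=2b-1$ the space is less than twice as large, and the gap is at most $(\Gamma^{72}\epsilon)^b$.

In the main result, the condition on the tolerance no longer involves $\Gamma$.

**Theorem 5.2.** *Let $A$ be $\Gamma$-regular and let (5.1) hold. Suppose that*
$$10^6\,b\,\|\Pi\|\,\epsilon\le\tau<1.$$
*Let $0<\eta<1$, and let $L$ be an integer with*
$$L\ge\frac{\log(\Gamma^{60}/\eta)}{\log(1/\tau)}.$$
*Then, with probability at least $0.99$,*
$$\operatorname{gap}(\mathcal X,\mathcal K_m(A,v))\le\eta,\qquad m=12\,L\,bq.$$

Three features of this statement deserve comment.

1. The wanted eigenvalues may lie anywhere in the spectrum, and $\dim\mathcal X$ may be larger or smaller than $b$. The block size may be the best one for this particular matrix.
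2. The block method need not resolve the individual members of a wanted cluster. Their spacing and conditioning enter only through $\log\Gamma$.
3. If $\tau\le(\eta/\Gamma)^c$ for a fixed $c>0$, one may take $L=\lceil60/c\rceil$. Blocking then saves at most a constant factor in products.

*Proof.* Label any wanted eigenvalue $\lambda_1$. Normalizing the longer of $\operatorname{Re}y_1$ and $\operatorname{Im}y_1$ gives a real unit vector $w$ with $|y_1^*w|\ge\|y_1\|/\sqrt2$. Since $y_1^*\Pi=y_1^*$, the vector
$$\xi=\frac{\|y_1\|}{|y_1^*w|}\,\Pi w\in\mathcal X$$
satisfies $|y_1^*\xi|=\|y_1\|$ and $\|\xi\|\le\sqrt2\|\Pi\|$. By (5.1), Lemma 4.1 applies with tolerance $\sqrt2\|\Pi\|\epsilon\le1/2$.

With probability at least $1/40$, the space $\mathcal K_{Lq}(A,\widehat G)$ therefore contains $z=a+d$ with $a\in\mathcal E$, $y_1^*a\neq0$, and $\|d\|\le2\tau^L|y_1^*a|$. Because $\tau^L\le\Gamma^{-60}\eta$, we have $|y_1^*z|\ge|y_1^*a|/2$. Also $y_l^*a=0$ for $l\in J$. After scaling, $z$ satisfies (3.1) with right side $4\sqrt n\,\Gamma\tau^L\le\Gamma^2\tau^L$.

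Apply Lemma 3.1 with block size $3b$, depth $Lq$, and $B=6b-1$. The resulting filter has degree at most $(6b-1)(Lq+1)+1<12Lbq$. At the other eigenvalues its modulus is at most
$$(\Gamma^{56}\tau^L)^{3b}\le\Gamma^{-12}\eta.$$
Such a filter exists for every wanted eigenvalue, and Lemma 2.2 completes the proof. □

### 5.2. Multiple and defective eigenvalues.

Let $A_0$ be any real matrix with $\|A_0\|=1$ and $n\ge16$. Put
$$A=A_0+\delta E,\qquad0<\delta<1,$$
where $\sqrt n\,E$ is Gaussian and independent of the starting vectors. The Arnoldi and block Arnoldi methods apply the matrix to a sequence of orthonormal vectors, each determined by the earlier products. The images of these vectors under $E$ are independent $N(0,I/n)$ vectors. Running either method on $A$ is thus equivalent to running it on $A_0$ with an independent error of size about $\delta$ in each product. These errors may be added deliberately. They may also be viewed as an idealized model of rounding, although no claim is made here about floating point arithmetic.

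Theorems 1.6 and 1.7G of Banks, Garza-Vargas, Kulkarni, and Srivastava [1] have the following consequence. There is an absolute constant $C_0\ge3$ such that, with probability at least $0.99$, all eigenvalue condition numbers of $A$ and all reciprocals of distances between its eigenvalues are at most $(n/\delta)^{C_0}$.

Let a contour, symmetric about the real axis, enclose the wanted eigenvalues of $A_0$ and separate them from the others. Let $\mathcal X_0$ be their invariant subspace, including all copies and all Jordan chains. Define
$$\kappa=\max\Big(1,\frac{\text{length of the contour}}{2\pi}\Big)\cdot\max\Big(1,\ \max_{t\text{ on the contour}}\|(tI-A_0)^{-1}\|\Big).$$

**Theorem 5.3.** *Suppose that $6\kappa^2\delta\le\epsilon$ and $\tau=4\cdot10^6\,b\kappa\epsilon<1$. Suppose also that $\operatorname{gap}(\mathcal X_0,\mathcal K_q(A,G))<\epsilon$ with probability at least $0.99$ over $E$ and $G$. Then, with probability at least $0.95$ over $E$ and $v$,*
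$$\operatorname{gap}(\mathcal X_0,\mathcal K_m(A,v))\le7\kappa^2\delta,\qquad m=12\,bq\left\lceil(60C_0+1)\frac{\log(n/\delta)}{\log(1/\tau)}\right\rceil.$$

*Proof.* The standard Gaussian bound gives $\Pr\{\|E\|>3\}\le e^{-n/2}<0.01$. So with probability at least $0.98$, we have $\|E\|\le3$ and $A$ is $(n/\delta)^{C_0}$-regular. By Markov's inequality, the conditional probability of success of the block method, given $E$, is below $1/2$ with probability at most $0.02$. Fix $E$ outside these exceptional events.

On the contour the resolvent norm of $A$ is at most twice that of $A_0$, because $3\delta\kappa\le1/2$. Let $\Pi$ and $\Pi_0$ be the projectors defined by the contour, and let $\mathcal X$ be the range of $\Pi$. The resolvent identity gives
$$\|\Pi\|\le2\kappa,\qquad\|\Pi-\Pi_0\|\le6\kappa^2\delta\le\epsilon.$$
Both $\operatorname{gap}(\mathcal X,\mathcal X_0)$ and $\operatorname{gap}(\mathcal X_0,\mathcal X)$ are at most $\|\Pi-\Pi_0\|$. Hence (5.1) holds with $2\epsilon$ in place of $\epsilon$. Theorem 5.2 with $\eta=\delta$ and the triangle inequality give the result. □

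### 5.3. Sharpness.

The product $Lbq$ is necessary even for normal matrices. Let $S_k$ denote the cyclic shift matrix of order $k$.

**Theorem 5.4.** *Let $n\ge10^4$, $b\ge2$, $q\ge2$, and $r\ge10$ be integers with $bqr\le n$. There is a real normal $n^{r+2}$-regular matrix $A$, with an invariant subspace $\mathcal X$, for which (5.1) holds with $\epsilon=n^{-2}$, while*
$$\operatorname{gap}(\mathcal X,\mathcal K_m(A,v))\ge\tfrac12\quad\text{for all }m\le bqr/48$$
*with probability at least $0.99$.*

For $n\ge10^{12}$, Theorem 5.2 applies to this matrix with $\tau=n^{-1/2}$, $\eta=1/4$, and $L=120(r+2)+1$. The two theorems therefore agree up to an absolute constant.

*Proof.* Put $k=q-1$, $h=n^{-r-1}$, and $\mu=n^{-5/k}$. Take
$$A=(I+hS_b)\oplus\mu S_{n-b},\qquad\mathcal X=\mathbf R^b\oplus0.$$
The eigenvalues are at least $4h/b$ apart in the first block and at least $4\mu/n$ apart in the second. Also $1-\mu\ge1/(2n)$. Thus $A$ is $n^{r+2}$-regular.

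Partition the rows of $G$ conformally into $G_1$ and $G_2$. By (2.3) and Markov's inequality, $\|G_1^{-1}\|\le10n^{3/2}$ and $\|G_2\|\le3n$ with probability more than $1/2$. Since $\|(I+hS_b)^{-k}\|\le2$, the gap from $\mathcal X$ to the range of $A^kG$ is then at most $60n^{-5/2}<n^{-2}$.

Now assume (2.4) with $\beta=n$. Let $v_1$ be the first block of $v$, and choose a unit vector $w\in\mathcal X$ orthogonal to $\mathcal K_{b-1}(S_b,v_1)\oplus0$. Let $z=\phi(A)v$ with $\deg\phi<m$. At the eigenvalues of the second block, $|\phi|\le n^2\|z\|$. Since $m\le n-b$, discrete Fourier inversion gives the same bound for the coefficients of $\phi(\mu t)$. Therefore
$$M:=\max_{|t|\le1+1/k}|\phi(t)|\le n^3\big((1+1/k)/\mu\big)^m\|z\|\le n^{3+6m/k}\|z\|.$$
The $j$th Taylor coefficient of $\phi$ at $1$ has modulus at most $k^jM$, and those with $j<b-1$ do not contribute to $w^Tz$. As $kh\le n^{-r}$,
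$$|w^Tz|\le2n^{-r(b-1)}M\|v\|\le2n^{4+6m/k-r(b-1)}\|z\|.$$
For $m\le bqr/48$ the exponent is at most $4-br/4\le-1$. Hence $\operatorname{dist}(w,\mathcal K_m(A,v))\ge1/2$. □

## 6. General transpose-free algorithms.

We now let a randomized algorithm choose each vector to be multiplied as any measurable function of the earlier products. It is applied to $UAU^T$, with $U$ Haar distributed on the orthogonal group. It may know $A$ but not $U$, and it has no access to the transpose. We say that it *reaches accuracy $\epsilon$ with $T$ products* if, with probability at least $1/2$, the gap from $U\mathcal X$ to the span of the $T$ multiplied vectors is less than $\epsilon$. An algorithm that returns a subspace of dimension $k$ is brought into this form by $k$ further products.

### 6.1. A quadratic bound.

The next lemma is a version of the simulation argument of Chewi et al. [5]; see also [6]. We include a proof of the form that is needed.

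**Lemma 6.1.** *If an algorithm reaches accuracy $\epsilon$ with $T$ products, and $T^2<n$, then (5.1) holds with $b=q=T$.*

*Proof.* We generate $U$ gradually, together with independent Gaussian vectors $g_1,\dots,g_T$. After $k$ products, $U$ will have been revealed exactly on
$$\mathcal S_k=\operatorname{span}\{A^ig_j:\ i\ge0,\ 1\le j\le k,\ i+j\le k+1\}.$$
Conditionally on the past, $U$ is then uniform among the orthogonal extensions of this restriction. For $k<T$ we have $\dim\mathcal S_k\le T^2<n$.

Write the next vector chosen by the algorithm as $Us+\alpha w$, where $s\in\mathcal S_k$ and $w$ is a unit vector orthogonal to $U\mathcal S_k$. Conditionally, $U^Tw$ is uniform on the unit sphere of $\mathcal S_k^\perp$. We generate it by projecting a new Gaussian vector $g_{k+1}$ onto $\mathcal S_k^\perp$ and normalizing. We then reveal $U$ on the rest of $\mathcal S_{k+1}$. This space contains $A(s+\alpha U^Tw)$, so the product is determined.

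Each multiplied vector thus lies in $U\mathcal K_T(A,[g_1\ \cdots\ g_T])$. □

Suppose that $A$ is $\Gamma$-regular and $10^6T\|\Pi\|\epsilon\le\tau<1$. By Lemma 6.1, the conclusion of Theorem 5.2 then holds with
$$m=12LT^2.\tag{6.1}$$
If $T^2\ge n$ the lemma is not needed, because $\mathcal K_n(A,v)=\mathbf R^n$ almost surely.

### 6.2. An algorithm with a quadratic advantage.

Let $A$ be real and normal. Suppose that it has one simple eigenvalue $\lambda$ with $|\lambda|>1$, with real unit eigenvector $u$, and that its other eigenvalues lie on the unit circle. Then
$$A^TA-I=(\lambda^2-1)uu^T.$$
Inner products therefore reveal which combinations of the multiplied vectors are orthogonal to $u$. The following procedure uses such combinations to damp the unwanted part of a vector. It does not need to know $\lambda$.

**Algorithm 6.2.**

Input: the number of sweeps $R$. Output: an approximation $x$ to a multiple of $u$.

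1. Set $s=\lceil4\sqrt n\rceil$ and draw a Gaussian $x\in\mathbf R^n$. Repeat lines 2–5 $R$ times.
2. Draw a Gaussian $G\in\mathbf R^{n\times(s+1)}$. Form $AG$ and $Ax,\dots,A^{s-1}x$.
3. Set $h=(AG)^T(Ax)-G^Tx$.
4. Set $W=GQ$, where the $s$ columns of $Q$ are an orthonormal basis of $h^\perp$.
5. Using Horner's rule, update
$$x\leftarrow\frac1s\sum_{j=0}^{s-1}A^j\Big(I-\frac1sWW^T\Big)A^{s-1-j}x.$$

A sweep takes $3s-1$ products.

**Theorem 6.3.** *Let $A$ be as above, with $n\ge4$, and let $N$ be its restriction to $u^\perp$. Suppose that $\sum_{j=1}^{s-1}|\operatorname{tr}N^j|\le n/2$. For $0<\epsilon<1$ and $R=\lceil\log_2(1000\sqrt n/\epsilon)\rceil$, Algorithm 6.2 uses $O(\sqrt n\log(n/\epsilon))$ products and returns $x$ with $\tan\angle(x,\operatorname{span}u)<\epsilon$ with probability at least $0.98$.*

*Proof.* Write $x=\gamma u+d$ with $d\perp u$. Then $h=(\lambda^2-1)\gamma\,G^Tu$. The vector $G^Tu$ is independent of $(I-uu^T)G$. Provided $\gamma\ne0$, the columns of $W$ are therefore independent standard Gaussian vectors in $u^\perp$, and they are independent of $x$. Line 5 consequently replaces $\gamma$ by $\lambda^{s-1}\gamma$. It replaces $d$ by
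$$d^+=\frac1{s^2}\sum_w\sum_{j=0}^{s-1}N^j(I-ww^T)N^{s-1-j}d,$$
where $w$ runs over the columns of $W$. Given $x$, the $s$ terms of the outer sum are independent and have mean zero. For any operator $M$ on $u^\perp$, the Gaussian fourth moments give
$$\mathbf E\,(I-ww^T)M(I-ww^T)=M^T+(\operatorname{tr}M)I.$$
Since $N$ is orthogonal, it follows that
$$\mathbf E\big(\|d^+\|^2\mid x\big)\le\frac1{s^3}\sum_{j,l=0}^{s-1}\big(1+|\operatorname{tr}N^{l-j}|\big)\|d\|^2\le\Big(\frac1s+\frac{2n}{s^2}\Big)\|d\|^2\le\tfrac14\|d\|^2.$$
After $R$ sweeps, $\|d\|<10\sqrt n\,2^{-R}$ with probability at least $0.99$. The initial value of $|\gamma|$ is at least $0.01$ with probability at least $0.99$, and $|\gamma|$ never decreases. □

**Theorem 6.4.** *Let $n\ge10^{12}$, $u=(1,\dots,1)^T/\sqrt n$, $A=S_n+uu^T/n$, $\mathcal X=\operatorname{span}u$, and $\epsilon=n^{-2}$.*

1. *Condition (5.1) requires $bq\ge n/1560$, whatever the block size.*
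2. *Every algorithm that reaches accuracy $\epsilon$ needs at least $\sqrt n/40$ products.*
3. *Algorithm 6.2 reaches accuracy $\epsilon$ with $O(\sqrt n\log n)$ products.*

*Proof.* The eigenvalues are $\lambda=1+1/n$ and the $n$th roots of unity other than $1$. The matrix is normal and $n$-regular, and $\operatorname{tr}N^j=-1$ for $0<j<n$. Theorem 6.3 gives the third assertion.

Suppose that (5.1) holds with $1560\,bq<n$. Apply Theorem 5.2 with $\tau=n^{-1/2}$, $\eta=n^{-5}$, and $L=130$. There are then a vector $v$ satisfying (2.4) with $\beta=n$ and a polynomial $\phi$ of degree at most $n-2$ such that $\|\phi(A)v-u\|\le n^{-5}$. Hence $|\phi(\lambda)|\ge1/(2n)$, while $|\phi|\le n^{-3}$ at the other eigenvalues.

Because of the degree of $\phi$, the sum of $\zeta\phi(\zeta)$ over all $n$th roots of unity $\zeta$ vanishes. So $|\phi(1)|\le n^{-2}$. Discrete Fourier inversion now bounds every coefficient of $\phi$ by $2n^{-3}$, which gives $|\phi(\lambda)|\le6n^{-2}$. This contradiction proves the first assertion. The second follows from it and Lemma 6.1. □

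Thus the exponent two in (6.1) cannot be lowered.

## 7. Other comparisons of Krylov methods.

The closest earlier result is that of Meyer, Musco, and Musco [12] on low-rank approximation. They regard the first Krylov vectors as a badly conditioned starting block and deduce that one vector attains the known bounds for large blocks, up to the logarithm of a minimal gap. They also remove the dependence on this gap by a small random perturbation, an idea that we have borrowed in §5.2. Chen, Epperly, Meyer, Musco, and Rao [4] extend the analysis to intermediate block sizes. Small blocks for multiple and clustered eigenvalues are studied in [10, 13]. All of these works concern Krylov spaces of symmetric matrices. The hypothesis (5.1) refers to no convergence bound, so Theorem 5.2 also covers block convergence that is superlinear or is shaped by nonnormality.

Dereziński, Epperly, and Meyer [6] prove worst-case lower bounds for linear systems. Chen, Epperly, Mahoney, Meyer, and Urschel [3] show that a transpose-free solver that works for *all* normal matrices with spectrum in a compact set needs, up to a constant, as many products as the degree of a polynomial filter for that set. Both papers use the simulation of [5], which requires an order larger than the square of the number of products. Lemma 3.1 obtains a filter from the success of a block method on *one* matrix, with no restriction on its order. Theorem 6.4 shows that the corresponding statement with linear degree is false for general algorithms.

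Several devices in the proofs have precedents. Purging in §3 is an analogue, for vector polynomials, of the operation in [11]. Matrix polynomials were used to analyze block GMRES by Simoncini and Gallopoulos [14]. Taking the determinant of such a polynomial is familiar from block Wiedemann algorithms in exact computation [9]. Resampling one point along a direction supplied by others, as in §4, is the principle of adaptive direction sampling [7].

## 8. Conclusions.

Consider a real matrix with distinct eigenvalues, Gaussian starting vectors, and a tolerance that is small relative to $1/(b\|\Pi\|)$. We have shown that a block Krylov space can then save at most a logarithmic factor in dimension over the Krylov space of one vector. The order of this factor is sharp, and it becomes a constant when the tolerance is sufficiently small. With small Gaussian errors in the products, the comparison holds for multiple and defective eigenvalues as well. General transpose-free algorithms can save more: their advantage is at most quadratic up to logarithmic factors, and this is attained on a normal matrix.

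We have not shown that an implicitly restarted iteration with little storage retains these guarantees, or that a residual test will wait for every copy of a multiple eigenvalue. The theorems determine how long a single vector factorization must be to contain them all.
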